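# On polylogarithmic complexity of a derivative-free trust region algorithm for nonconvex separable resource allocation with a random right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a sum of $m$ smooth nonconvex functions of separate blocks of variables, without using their derivatives. The blocks share one resource, subject to a single equation or to submodular capacity constraints. We give a randomized trust region algorithm that computes an $\varepsilon$-KKT point. Suppose that the right-hand side is random with bounded density or, in the submodular case, that the capacity polyhedron is translated by independent amounts with bounded densities. Then, for arbitrary fixed objective functions, the cost is $O(\delta^{-2}\log^6(1/\varepsilon))$ with probability $1-\delta$. The dependence on $m$ is polynomial and that on the smoothness constant is logarithmic. For scalar blocks the cost is the number of function values. For larger blocks it also counts global solutions of single-block subproblems. Without separability, a power of $1/\varepsilon$ is necessary. The case of a worst-case right-hand side is left open.

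**Keywords** constrained optimization, derivative-free optimization, separable optimization, resource allocation, smoothed complexity

**MSC(2020)** 65K05, 90C26, 90C56, 90C60

## 1 Introduction

This paper is concerned with the separable problem

$$
\begin{aligned}
\min\quad & f_1(x_1)+\cdots+f_m(x_m)\\
\text{s.t.}\quad & c_1(x_1)+\cdots+c_m(x_m)=b,\\
&0\le c_i(x_i)\le u_i,\qquad i\in I=\{1,\dots,m\},
\end{aligned}\tag{1.1}
$$

where $u_i>0$ and $f_i,c_i:\mathbb R^{n_i}\to\mathbb R$ are continuously differentiable. The functions $c_i$ are known, and $c_i(x_i)$ is called the *share* of block $i$. The functions $f_i$ may be nonconvex, and their derivatives are unavailable. A block is *scalar* if $n_i=1$ and $c_i(x_i)=x_i$.

Write $t(S)=\sum_{i\in S}t_i$ for $t\in\mathbb R^m$. We also allow the equation in (1.1) to be replaced by

$$
\sum_{i\in S}c_i(x_i)\le r(S)+\tau(S)\quad(S\subseteq I),\qquad\text{with equality for } S=I.\tag{1.2}
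$$

Here $\tau\in\mathbb R^m$, and $r:2^I\to\mathbb R\cup\{+\infty\}$ is a known submodular function with $r(\emptyset)=0$ and $r(I)<\infty$. The system (1.2) covers the nested and tree constraints of resource allocation, which arise in scheduling, energy management and telecommunications (see [14]). Problem (1.1) is the case in which $r(S)=+\infty$ for all $S\ne\emptyset,I$.

Earlier work on such problems falls into three classes. The first consists of model-based derivative-free methods. Colson and Toint [6] model the terms of a partially separable function individually. Xue and Sun [19] treat two blocks joined by a general constraint, using interpolation models, a filter and the structured trust regions of [7]. They study global convergence and give no evaluation bound. For unconstrained problems, model-based methods have first-order bounds of order $\varepsilon^{-2}$ (see [4, 9]).

The second class exploits low dimension. A stationary point of a function of one variable can be found with $O(\log(1/\varepsilon))$ queries [5]. On a square, the optimal order is already $\varepsilon^{-1/2}$ [11, 18], and randomization can save at most logarithmic factors [3]. On a cube of dimension $d\ge6$, the optimal randomized exponent is $2d/(d+4)$ [13].

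The third class consists of resource allocation algorithms. For convex costs, the incremental greedy rule is optimal under submodular constraints [8], and Hochbaum's scaled version [10] depends only logarithmically on $1/\varepsilon$. For nonconvex costs, efficient methods use the shape of the functions. Moré and Vavasis [12] treat concave costs, and Vavasis [17] treats indefinite quadratic costs. The work of the method of Andersson and Ygge [1] depends on the number of convex and concave pieces.

It is natural to ask whether separability by itself, with no assumption on shape, can change the order of complexity in $\varepsilon$. We show that it gives an exponential improvement for most right-hand sides. For example, let the blocks be scalar, let each $f_i'$ be $L$-Lipschitz on $[0,1]$, and let $b$ be uniformly distributed on $[0,m]$. With probability at least $1-\delta$, our algorithm finds an $\varepsilon$-KKT point of (1.1) from

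$$
O\Big(m^4\delta^{-2}\log^6\frac{m(1+L)}{\varepsilon}\Big)\tag{1.3}
$$

function values. Theorem 4.4 extends this to bounded densities, to the constraints (1.2) with random $\tau$, and to larger blocks whose own subproblems can be solved globally. To our knowledge, all earlier evaluation bounds that apply to three or more scalar blocks with arbitrary smooth costs are powers of $1/\varepsilon$.

This is a smoothed complexity bound [15], in the high-probability form of Beier and Vöcking [2]. For (1.1), only one number in the data is random. Perturbing the right-hand side to avoid degeneracy is a classical idea [16]. Our algorithm is correct for every right-hand side, but we do not prove that it is fast for every one.

The main difficulty is that a narrow well of $f_i$ can lie between any two sample points. Few function values therefore determine neither the minimum of a block Lagrangian nor the least marginal cost on an interval. We replace each marginal cost by a random model whose interval minima are cheap to find. The model is exact wherever it increases, and its errors are sparse, at every scale, to the right of each point at which the algorithm stops. We then apply a long-step form of the greedy rule to the models. Two counting arguments show that, for most right-hand sides, the greedy path can be followed quickly and the errors do not affect the result.

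Section 2 constructs the models and the trust regions. Section 3 states the algorithm, and Section 4 proves the complexity bound. Section 5 contains concluding remarks.

## 2 Sampled models and the trust-region framework

### 2.1 Block subproblems and approximate KKT points

Let $X_i=\{x\mid 0\le c_i(x)\le u_i\}$.

**Assumption 2.1.** *There is a known constant $L$ such that the following hold for each $i$.*

1. *For each $t\in[0,u_i]$, the subproblem $\min\{f_i(x)\mid c_i(x)=t\}$ has a global minimizer. One such minimizer $x_i(t)$ is fixed and is available on request.*
2. *Through each point of $X_i$ passes a known differentiable curve $\gamma:[0,u_i]\to X_i$ such that $c_i(\gamma(t))=t$ and $(f_i\circ\gamma)'$ is $L$-Lipschitz.*

For a scalar block we have $x_i(t)=\gamma(t)=t$, so the assumption only says that $f_i'$ is $L$-Lipschitz. If $c_i(x)=a^{\mathrm T}x$ with $\|a\|=1$ and $\nabla f_i$ is $L$-Lipschitz, lines parallel to $a$ satisfy item 2. If $f_i,c_i\in C^2$, $X_i$ is compact and $\nabla c_i\ne0$ on $X_i$, the integral curves of $\nabla c_i/\|\nabla c_i\|^2$ satisfy it for some $L$.

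**Definition 2.1.** Let $x_i\in X_i$, $t_i=c_i(x_i)$ and $\sigma(S)=r(S)+\tau(S)-t(S)$. We call $(x_1,\dots,x_m)$ an *$\varepsilon$-KKT point* if there are $\lambda,\xi_i\in\mathbb R$ and $\nu_S\ge0$ such that, with $\lambda_i=\lambda-\sum_{S\ni i}\nu_S$:

- **(K1)** $\sigma(S)\ge0$ for all $S$, and $\sigma(I)\le\varepsilon$;
- **(K2)** $\nu_S=0$ whenever $\sigma(S)>\varepsilon$;
- **(K3)** $\nabla f_i(x_i)=\xi_i\nabla c_i(x_i)$, where $\xi_i\le\lambda_i+\varepsilon$ if $t_i>0$, and $\xi_i\ge\lambda_i-\varepsilon$ if $t_i<u_i-\varepsilon$.

For $\varepsilon=0$ these are the usual KKT conditions. For (1.1), all the $\lambda_i$ coincide.

Given $\varepsilon>0$, put

$$
h=\frac{\varepsilon}{\max\{m,2L\}},\quad N_i=\Big\lfloor\frac{u_i}{h}\Big\rfloor,\quad N=\sum_iN_i,\quad U=\sum_iu_i,\quad q=\big\lceil\log_2\big(2m(1+U/h)\big)\big\rceil .\tag{2.1}
$$

Then $q\ge2$, $hN\le U$ and $2m(N+1)\le2^q$. A *grid point* is a pair $(i,p)$ with $p\in\{1,\dots,N_i\}$. With $\gamma$ the curve through $x_i(ph)$, its *marginal cost* is

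$$
g_i(p)=\frac{f_i(\gamma(ph))-f_i(\gamma(ph-h))}{h}.
$$

Computing one value $g_i(p)$ is called a *probe*. It takes two function values and, unless the block is scalar, one subproblem solution.

**Lemma 2.2.** *For each $t\in[0,u_i]$ there is a number $\xi_i(t)$ with $\nabla f_i(x_i(t))=\xi_i(t)\nabla c_i(x_i(t))$. Moreover,*

$$
|g_i(p)-\xi_i(ph)|\le \tfrac12Lh,\qquad \xi_i(t')-\xi_i(t)\le L(t'-t)\quad\text{for } t'>t.\tag{2.2}
$$

*Proof.* Let $\gamma$ be the curve through $x_i(t)$. Differentiating $c_i(\gamma(s))=s$ gives $\nabla c_i(x_i(t))^{\mathrm T}\gamma'(t)=1$. Hence $\nabla c_i(x_i(t))\ne0$, the Lagrange multiplier $\xi_i(t)$ exists, and it equals $(f_i\circ\gamma)'(t)$. This gives the first inequality. We also have

$$
f_i(x_i(t'))\le f_i(\gamma(t'))\le f_i(x_i(t))+\xi_i(t)(t'-t)+\tfrac12L(t'-t)^2 .
$$

Adding the same estimate with $t$ and $t'$ exchanged gives the second inequality. □

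### 2.2 Sampled models of the marginal costs

For each $i$ with $N_i\ge1$, form a binary tree of intervals with root $\{1,\dots,N_i\}$. Every interval with at least two elements is split into two halves whose sizes differ by at most one. The tree has fewer than $2N_i$ intervals and at most $q+1\le2q$ generations. Let $H_n=1+\frac12+\dots+\frac1n$, so that $H_n\le 2q$ for $n\le N$.

**Procedure 2.1** (Construct a model with sample size $K$).

1. Give each tree interval $D=\{a+1,\dots,a+n\}$ a sample set $Z(D)$, independently of the others. If $n\le K$, let $Z(D)=D$. Otherwise, let $Z(D)$ consist of $a+1$ and $K$ independent draws, each equal to $a+t$ with probability $1/(tH_n)$. Put $\mu(D)=\min_{p\in Z(D)}g_i(p)$.
2. Going down the tree, assign to each $D$ a value $\beta(D)$ and a representative $z(D)\in D$.
   - The root is called *fresh*. Its value is $\mu(D)$, and its representative is a sample attaining $\mu(D)$.
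   - The child of $D$ that contains $z(D)$ inherits $\beta(D)$ and $z(D)$.
   - The other child $D'$ is called fresh. Its value is $\max\{\beta(D),\mu(D')\}$, and its representative is a sample attaining $\mu(D')$.
3. Define the model by $M_i(p)=\beta(\{p\})$, and put $M_i(0)=-\infty$.

The procedure is executed lazily: an interval is sampled only when its value is first needed. By construction,

$$
M_i(p)=\max\{\mu(D)\mid D\text{ is fresh},\ p\in D\},\qquad \min_{p\in D}M_i(p)=\beta(D).\tag{2.3}
$$

The second identity holds because $\beta$ never decreases down the tree and is constant on the path from $D$ to $\{z(D)\}$. We call $(i,p)$ *exact* if $M_i(p)=g_i(p)$.

**Lemma 2.3.** *For every outcome of the sampling, the following hold.*

1. *$M_i(p)\ge g_i(p)$.*
2. *If $M_i(p)>M_i(p-1)$, then $(i,p)$ is exact.*
3. *In any range of consecutive indices, the last minimizer of $M_i$ can be found with $O(Kq)$ probes. So can the last index, if any, at which $M_i\le\alpha$, or at which $M_i<\alpha$, for a given $\alpha$.*

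*Proof.* The smallest fresh interval $D$ containing $p$ has $z(D)=p$. Thus $\mu(D)=g_i(p)$, and item 1 follows from (2.3).

For item 2, choose a fresh $D\ni p$ with $\mu(D)=M_i(p)$. By (2.3), $p-1\notin D$. Hence $p$ is the first element of $D$ and belongs to $Z(D)$. This gives $M_i(p)\le g_i(p)$.

Item 3 is the standard search in a tree of interval minima. A range is the union of $O(q)$ tree intervals, which have $O(q)$ ancestors in total. Their values give the minimum over the range. To find the last index satisfying a threshold condition, take the last of these intervals whose value satisfies it. Then descend, choosing the right child whenever its value satisfies the condition. Altogether $O(q)$ intervals are sampled. □

**Definition 2.4.** The models are *$\rho$-accurate* if, for every $i$ and all integers $0\le a\le N_i$ and $n\ge1$, at most $\rho n$ inexact grid points $(i,p)$ satisfy

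$$
a<p\le a+n\quad\text{and}\quad M_i(p)>M_i(a).\tag{2.4}
$$

**Lemma 2.5.** *For $0<\eta<1$, the models are $4q^2\eta$-accurate with probability at least $1-2Ne^{-\eta K}$.*

*Proof.* Let $B(D)=\{p\in D\mid g_i(p)<\mu(D)\}$. This set is empty if $|D|\le K$. Otherwise, let $\alpha$ be the least number such that a single draw has $g_i\le\alpha$ with probability greater than $\eta$. Except with probability $e^{-\eta K}$, some draw has $g_i\le\alpha$, and then $B(D)$ has mass at most $\eta$ under the sampling distribution.

Assume that this holds for all the intervals, of which there are at most $2N$. Each of the first $t$ elements of $D$ has mass at least $1/(2qt)$. So at most $2q\eta t$ of them lie in $B(D)$.

Now let $(i,p)$ be inexact and satisfy (2.4). Choose a fresh $D\ni p$ with $\mu(D)=M_i(p)$. Then $p\in B(D)$, and $a\notin D$ by (2.3). Therefore $D\cap(a,a+n]$ is an initial segment of $D$. Intervals of one generation are disjoint, so each generation accounts for at most $2q\eta n$ such points. Summing over the generations proves the lemma. □

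### 2.3 The trust-region framework

We order all grid points by increasing model value. Ties are broken in favor of the smaller block index, and then in favor of the *larger* $p$. Denote this total order by $\prec$. Then

$$
p<p'\ \text{ and }\ (i,p)\prec(i,p')\quad\Longrightarrow\quad M_i(p)<M_i(p').\tag{2.5}
$$

Let $R(S)=\lfloor (r(S)+\tau(S))/h\rfloor$. If some $R(S)$ is negative, the problem is infeasible, so suppose that $R\ge0$. A *state* is a vector $v\in\mathbb Z^m$ with $0\le v_j\le N_j$ for all $j$ and $v(S)\le R(S)$ for all $S$. It represents the shares $hv$. As in structured trust region methods [7, 19], each block has its own radius. Here the radii are determined by the constraints:

$$
\Delta_j(v)=\min_{S\ni j}\,\big(R(S)-v(S)\big),\qquad W(v)=\{\text{grid points }(j,p)\mid v_j<p\le v_j+\Delta_j(v)\}.
$$

Thus $(j,p)$ lies in the trust region $W(v)$ exactly when raising $v_j$ to $p$ gives another state.

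**Procedure 2.2** (The greedy path). Start at $v=0$. While $W(v)\neq\emptyset$, take the $\prec$-least point $(i,p)$ of $W(v)$, called the *pivot*, and set $v_i=p$.

Both $\Delta_j(v)$ and $v_j+\Delta_j(v)=\min_{S\ni j}(R(S)-v(S\setminus\{j\}))$ are nonincreasing in $v$. Hence the trust regions along the path are nested, and the pivots increase strictly in the order $\prec$. A pivot in block $i$ is called *closing* if $\Delta_i=0$ after the move. Each block has at most one closing pivot.

The next theorem shows that the models need to be checked only at the closing pivots.

**Theorem 2.6.** *Suppose that Assumption 2.1 holds and that all closing pivots are exact. Let $v$ be the last state of the greedy path. If $r(I)+\tau(I)-hv(I)>mh$, the problem is infeasible. Otherwise $(x_1(hv_1),\dots,x_m(hv_m))$ is an $\varepsilon$-KKT point.*

*Proof.* Let $v^0=0,v^1,\dots,v^T=v$ be the path, and let $\alpha_1\le\dots\le\alpha_T$ be the model values of its pivots. Choose $\alpha_0$ below these numbers and below every $\xi_j(0)$. The sets $F_k=\{j\mid\Delta_j(v^k)=0\}$ increase with $k$.

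The slack $\sigma(S)=r(S)+\tau(S)-hv(S)$ is nonnegative and submodular, hence subadditive. Each $j\in F_k$ belongs to a set $S_j$ with $v^k(S_j)=R(S_j)$. This set satisfies $S_j\subseteq F_k$ and $\sigma(S_j)<h$. Therefore

$$
\sigma(F_k)\le h|F_k|\le\varepsilon.\tag{2.6}
$$

Since $W(v)=\emptyset$, we have $v_j=N_j$ for $j\notin F_T$. If $\bar t$ is a feasible vector of shares, then

$$
r(I)+\tau(I)=\bar t(I)\le r(F_T)+\tau(F_T)+\sum_{j\notin F_T}u_j\le hv(I)+mh .
$$

This proves the first assertion. In the remaining case, (K1) holds.

Put $\lambda=\alpha_T$ and $\nu_S=\sum_{k<T:\,F_k=S}(\alpha_{k+1}-\alpha_k)$. Then (K2) follows from (2.6). We have $\lambda_j=\alpha_k$ if $k$ is the first index with $j\in F_k$, and $\lambda_j=\alpha_T$ if $j\notin F_T$. It remains to verify (K3) with $\xi_j=\xi_j(hv_j)$.

Suppose that $v_j>0$. Then $(j,v_j)$ was the pivot of some move $k$, and $j\notin F_{k-1}$. Hence $g_j(v_j)\le M_j(v_j)=\alpha_k\le\lambda_j$. By (2.2), $\xi_j\le\lambda_j+\varepsilon$.

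Suppose that $hv_j<u_j-\varepsilon$. Then $v_j<N_j$, so $j\in F_T$. Let $k$ be the first index with $j\in F_k$. There are three cases.

- If $k=0$, then $v_j=0$ and $\xi_j\ge\alpha_0=\lambda_j$.
- If pivot $k$ lies in block $j$, it is the closing pivot $(j,v_j)$. By hypothesis $g_j(v_j)=\alpha_k=\lambda_j$, so $\xi_j\ge\lambda_j-\frac12Lh$.
- If pivot $k$ lies in another block, then $v_j^{k-1}=v_j$ and $(j,v_j+1)\in W(v^{k-1})$. This point comes after pivot $k$, so $M_j(v_j+1)\ge\lambda_j$. If $v_j>0$, it also comes after the earlier pivot $(j,v_j)$. By (2.5), or by $M_j(0)=-\infty$, we get $M_j(v_j+1)>M_j(v_j)$. Lemma 2.3 now gives $g_j(v_j+1)\ge\lambda_j$, and (2.2) gives $\xi_j\ge\lambda_j-\frac32Lh$.

In each case $\xi_j\ge\lambda_j-\varepsilon$. □

## 3 A derivative-free trust region algorithm

The greedy path may have $N$ moves, so the algorithm performs many short moves at once. A point $(j,p)\in W(v)$ is called *near* if $p-v_j\le\Delta_j(v)/(2m)$, and *far* otherwise. The results of all probes are stored.

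**Algorithm 3.1** (A derivative-free trust region algorithm for resource allocation).

**Step 0** (Initialization). Compute the quantities (2.1). If $R(S)<0$ for some $S$, report infeasibility and stop. Set $K=1$.

**Step 1** (Start a pass). Start new, independent models with sample size $K$ by Procedure 2.1. Set $v=0$.

**Step 2** (Termination test). If $W(v)=\emptyset$, go to Step 6.

**Step 3** (Short steps). Let the trial point $P$ be the $\prec$-least far point of $W(v)$. If there is none, let $P=\infty$, which comes after all grid points. For each $j$, let $v'_j$ be the largest $p$ such that $(j,p)$ is near and $(j,p)\prec P$. If there is no such $p$, let $v_j'=v_j$.

**Step 4** (Test the trial point). Set $v=v'$. If $P=\infty$, go to Step 2. If $P\notin W(v')$, call the iteration *unsuccessful* and go to Step 2. Otherwise call it *successful*, write $P=(i,p)$, and set $v_i=p$.

**Step 5** (Test the model). If $\Delta_i(v)=0$ and $M_i(p)\ne g_i(p)$, double $K$ and go to Step 1. Otherwise go to Step 2.

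**Step 6** (Output). If $r(I)+\tau(I)-hv(I)>mh$, report infeasibility. Otherwise return $(x_1(hv_1),\dots,x_m(hv_m))$.

**Remark 3.1.** By Lemma 2.3, an iteration uses $O(mKq)$ probes. We count the output as $m$ further probes. The radii require no values of the objective. For (1.1) they all equal $\lfloor b/h\rfloor-v(I)$, and in general each is obtained by one submodular function minimization.

We record two properties that hold for every right-hand side.

**Lemma 3.2.** *Each pass follows the greedy path of its models, and every closing pivot that it reaches is tested in Step 5. Under Assumption 2.1, Algorithm 3.1 always stops, either with an $\varepsilon$-KKT point or with a correct report of infeasibility.*

*Proof.* Let $v$ lie on the greedy path, and consider Step 3. For every $S$,

$$
\sum_{j\in S}(v'_j-v_j)\le\sum_{j\in S}\frac{\Delta_j(v)}{2m}\le\frac12\big(R(S)-v(S)\big).
$$

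Hence $v'$ is a state, and $\Delta_j(v')\ge\Delta_j(v)/2$ for all $j$.

Let $w\ne v'$ be a state of the path with $v\le w\le v'$, and choose $j$ with $w_j<v'_j$. The point $(j,v'_j)$ belongs to $W(w)$ and precedes $P$. So the pivot at $w$ precedes $P$. This pivot lies in $W(v)$, and is therefore near. By the definition of $v'$, the next state is again at most $v'$. Thus the path reaches $v'$. None of these pivots is closing, since positive radii stay positive.

No point of $W(v')$ precedes $P$. So $P$ is the next pivot if $P\in W(v')$, and $W(v')=\emptyset$ if $P=\infty$. If $v'=v$, then $P\in W(v')$, so every iteration makes at least one move and every pass is finite.

When $K\ge N$, every interval is sampled completely. Then $M_i=g_i$, and no restart occurs. The last assertion now follows from Theorem 2.6. □

**Lemma 3.3.** *A pass has at most $2m^2q$ successful iterations and at most one iteration with $P=\infty$.*

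*Proof.* If $P=(i,p)$ is far at $v$, then $1\le\Delta_i(v)<2m(p-v_i)<2^q$. A successful iteration reduces $\Delta_i$ by at least $p-v_i$, which exceeds $\Delta_i(v)/(2m)$. Hence block $i$ has at most $1+2mq\ln2\le2mq$ successful iterations. An iteration with $P=\infty$ ends the pass. □

## 4 Complexity analysis

It remains to control the restarts and the unsuccessful iterations. We do so by averaging over the right-hand side.

**Assumption 4.1.** *The components of $\tau$ are independent, and each has a density bounded by $\phi$. For problem (1.1), it suffices that $b$ has a density bounded by $\phi$. All other data are fixed, and the samples drawn by the algorithm are independent of the right-hand side.*

Lemmas 4.1–4.3 are deterministic. In them we fix the models, a block $i$, all $\tau_j$ with $j\ne i$, and a number $\omega$. We let

$$
\tau_i=\omega+\theta h,\qquad\theta\in\mathbb Z.\tag{4.1}
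$$

If $i\notin S$, then $R(S)$ does not depend on $\theta$. We may assume that these values are nonnegative, since otherwise the algorithm stops in Step 0. If $i\in S$, then $R(S)=R_0(S)+\theta$, where $R_0$ does not depend on $\theta$. Consequently

$$
\Delta_i(v)=\theta-A(v),\qquad A(v)=\max_{S\ni i}\,\big(v(S)-R_0(S)\big).
$$

The function $A$ is integer-valued and nondecreasing, and raising $v_i$ by $t$ raises it by exactly $t$. By shifting the origin of $\theta$, we may assume that $A(0)=0$. Then $0\le A(v)\le N$, and the greedy path is defined exactly when $\theta\ge0$. We call it *path $\theta$* and denote its trust regions by $W^\theta(v)$.

**Lemma 4.1.** *If path $\theta'$ visits $w$ and $A(w)\le\theta\le\theta'$, then paths $\theta$ and $\theta'$ coincide up to $w$.*

*Proof.* Since $A(w)\le\theta$, every integer vector between $0$ and $w$ is a state for $\theta$. Suppose that both paths are at a state $y$ which comes before $w$ on path $\theta'$. The next state of path $\theta'$ is at most $w$, so its pivot lies in $W^\theta(y)$. This pivot is the least point of $W^{\theta'}(y)\supseteq W^\theta(y)$. It is therefore also the pivot of path $\theta$. The result follows by induction. □

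It follows that, for a visited state $w$, the parameters of the paths that visit $w$ form an integer interval $[A(w),E(w)]$, where $E(w)$ may be infinite. All these paths coincide up to $w$.

We first count the right-hand sides that cause a restart. One grid point can be the closing pivot for many values of $\theta$, so a bound on the total number of inexact points would not suffice. This is why Definition 2.4 involves all scales.

**Lemma 4.2.** *If the models are $\rho$-accurate, then block $i$ has an inexact closing pivot for at most $4\rho qN$ values of $\theta$.*

*Proof.* For each such $\theta$, let $(i,p_\theta)$ be the closing pivot, and let its move lead from $y^\theta$ to $w^\theta$. Then

$$
A(y^\theta)<A(w^\theta)=\theta\le N,\qquad p_\theta=y^\theta_i+\theta-A(y^\theta).\tag{4.2}
$$

Consider the integer interval

$$
J_\theta=\big(A(y^\theta),\ \min\{E(w^\theta),N\}\big]\subseteq\{1,\dots,N\}.
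$$

It contains $\theta$. By Lemma 4.1, every path with parameter in $J_\theta$ visits $y^\theta$. Assign to $\theta$ a pair $(k,C)$, where $2^k\le|J_\theta|<2^{k+1}$ and $C$ is a multiple of $2^k$ in $J_\theta$. We have $0\le k<q$, and for each $k$ there are at most $N/2^k$ choices of $C$. It is therefore enough to show that the set $\Theta$ of values assigned to a given pair has at most $\rho2^{k+2}$ elements.

We first show that $p_\theta<p_{\theta'}$ for $\theta<\theta'$ in $\Theta$. Write $y=y^{\theta'}$.

*Case I: $A(y)\le\theta$.* Path $\theta$ visits $y$. Its final $i$-th coordinate is $p_\theta$, and $v_i+\Delta_i(v)$ does not increase along it. By (4.2),

$$
p_\theta\le y_i+\theta-A(y)<y_i+\theta'-A(y)=p_{\theta'}.
$$

*Case II: $A(y)>\theta$.* Then $A(w^\theta)<A(y)<C\le E(w^\theta)$. So path $A(y)$ visits both $w^\theta$ and $y$. Since $A$ is nondecreasing, it visits $w^\theta$ first. Hence $p_\theta=w_i^\theta\le y_i<p_{\theta'}$.

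Next, path $C$ visits all the states $y^\theta$ with $\theta\in\Theta$. Let $y^*$ be the first of them, and put $a=y^*_i$. For $\theta\in\Theta$, paths $\theta$ and $C$ coincide up to $y^\theta$. So path $\theta$ visits $y^*$, and $(i,p_\theta)\in W^\theta(y^*)$. Thus

$$
0<p_\theta-a\le\theta-A(y^*)=(\theta-C)+(C-A(y^*))<2^{k+2}.
$$

If $a>0$, then $(i,a)$ is an earlier pivot of path $\theta$, and (2.5) gives $M_i(p_\theta)>M_i(a)$. This inequality also holds if $a=0$. The points $(i,p_\theta)$, $\theta\in\Theta$, are therefore distinct inexact points satisfying (2.4) with $n=2^{k+2}$. Hence $|\Theta|\le\rho2^{k+2}$. □

We turn to the unsuccessful iterations. Let $e_i$ be the number of them whose trial point lies in block $i$, when the pass is run to the end without the restart in Step 5. Put $e_i=0$ if the algorithm stops in Step 0, and write $s^+=\max\{s,0\}$.

**Lemma 4.3.** *For any models, $\sum_{\theta\ge0}(e_i(\theta)-q)^+\le4qN$.*

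*Proof.* Consider an unsuccessful iteration of path $\theta$, leading from $v$ to $v'$, with trial point $P=(i,p)$. Put $d=A(v')-A(v)$. Since $P$ is far at $v$ and lies outside $W^\theta(v')$,

$$
v_i'+\theta-A(v')<p\le v_i+\theta-A(v)\le v'_i+(\theta+d)-A(v').\tag{4.3}
$$

Thus $1\le d\le N$. We say that the iteration has *class $k$* if $2^k\le d<2^{k+1}$, so that $0\le k<q$. Such an iteration has the following property:

$(*)$ No path $\theta'\ge\theta+2^{k+1}$ visits a state that comes strictly after $v'$ on path $\theta$.

Indeed, if it did, the two paths would have the same pivot at $v'$. By (4.3), $P\in W^{\theta'}(v')$, so this pivot would equal or precede $P$. But every point of $W^\theta(v')$ comes strictly after $P$.

Fix $k$, and disregard the first iteration of class $k$ on each path. Charge each later iteration $v\to v'$ of class $k$ to a multiple $C$ of $2^k$ in $(A(v),A(v')]\subseteq[1,N]$. Along one path these intervals are disjoint, so a path charges each $C$ at most once.

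Suppose that path $\theta$ charges $C$. Let $w^\theta$ now denote its first state with $A\ge C$. Then $\theta\ge C$ and $A(w^\theta)<C+2^{k+1}$. Moreover, $w^\theta$ comes strictly after the end of the first iteration of class $k$.

At most $2^{k+1}$ parameters that charge $C$ are smaller than $C+2^{k+1}$. Among the others, let $\theta$ be the smallest, and let $\theta'>\theta$ be another. Since $A(w^{\theta'})\le\theta$, Lemma 4.1 shows that the two paths coincide up to $w^{\theta'}$. Hence $w^{\theta'}=w^\theta$. Applying $(*)$ to the first iteration of class $k$ on path $\theta$, we obtain $\theta'<\theta+2^{k+1}$.

So each $C$ is charged at most $2^{k+2}$ times, and class $k$ produces at most $4N$ charges. There are $q$ classes, and at most $q$ iterations were disregarded on each path. □

We can now prove the main result.

**Theorem 4.4.** *Suppose that Assumptions 2.1 and 4.1 hold, and let $\varepsilon>0$ and $0<\delta<1$. Algorithm 3.1 always returns an $\varepsilon$-KKT point or correctly reports infeasibility. With probability at least $1-\delta$ over the right-hand side and the samples, it uses*

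$$
O\big(m^4(1+\phi U)^2\,\delta^{-2}\,q^6\big)
$$

*probes, where $q$ is defined in (2.1) and the implied constant is absolute. The algorithm does not need to know $\phi$ or $\delta$.*

*Proof.* Correctness is Lemma 3.2. Since probes are stored, their number never exceeds $N+m\le2^q$. We may therefore assume that $\delta>2^{-q}$. Put $\Phi=1+\phi U$. We regard the models of all passes as drawn in advance. They are independent of $\tau$.

Let $Y(\tau)\ge0$ be a measurable function whose sum over every progression (4.1) is at most $\kappa N$. Conditioning on the $\tau_j$ with $j\ne i$ and integrating over $\omega\in[0,h)$, we obtain

$$
\mathbb E\,Y\le\phi h\kappa N\le\kappa\Phi.\tag{4.4}
$$

For (1.1), the algorithm depends on $\tau$ only through $b=r(I)+\tau(I)$. For each $i$ we may then take $\tau_i=b-r(I)$ and the other components zero. So (4.4) needs only the bound on the density of $b$.

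Let $\eta=\delta/(48m\Phi q^3)$, and let $K_*$ be the least power of two with $K_*\ge3q/\eta$. Then $K_*=O(m\Phi q^4/\delta)$. By Lemma 2.5, the models with sample size $K_*$ fail to be $4q^2\eta$-accurate with probability at most

$$
2^qe^{-3q}\le\tfrac13\,2^{-q}\le\tfrac13\delta .
$$

Suppose that they are accurate. By Lemma 4.2 and (4.4), some block has an inexact closing pivot with probability at most $16mq^3\eta\Phi=\delta/3$. Hence, with probability at least $1-2\delta/3$, the algorithm uses only sample sizes $K\le K_*$.

For the pass with sample size $K$, let $Y_K=\sum_i(e_i-q)^+$. By Lemma 3.3, this pass has at most $2m^2q+mq+1+Y_K$ iterations. Lemma 4.3 and (4.4) give $\mathbb E\,Y_K\le4mq\Phi$. The sample sizes up to $K_*$ sum to less than $2K_*$. By Markov's inequality,

$$
\sum_{K\le K_*}KY_K\le24K_*mq\Phi/\delta
$$

with probability at least $1-\delta/3$.

When both events occur, Remark 3.1 bounds the number of probes by

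$$
O\Big(mq\sum_{K\le K_*}K\,(m^2q+Y_K)\Big)=O\big(K_*m^2q^2(m+\Phi/\delta)\big)=O\big(m^4\Phi^2\delta^{-2}q^6\big).\qquad\square
$$

**Corollary 4.5.** *Consider (1.1) with scalar blocks, $u_i=1$, and $L$-Lipschitz derivatives $f_i'$. Let $b$ be uniform on $[0,m]$ and let $\varepsilon\le\frac12$. With probability at least $1-\delta$, Algorithm 3.1 finds an $\varepsilon$-KKT point within the number of function values given in (1.3).*

*Proof.* The problem is feasible, $\phi U=1$ and $q=O(\log(m(1+L)/\varepsilon))$. A probe costs two function values. □

The theorem also yields a convergence rate for almost every fixed right-hand side.

**Corollary 4.6.** *Suppose that Assumption 2.1 holds, and run Algorithm 3.1 successively with $\varepsilon_k=2^{-2^k}$, $k=2,3,\dots$. For Lebesgue-almost every $\tau$ (or $b$) for which the problem is feasible, the following holds with probability one. As $\varepsilon\to0$, an $\varepsilon$-KKT point is obtained within $O(\log^7(1/\varepsilon))$ probes in total.*

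*Proof.* Let the right-hand side be uniform on a unit cube, and apply Theorem 4.4 with $\delta_k=k^{-2}$. By the Borel–Cantelli lemma, almost surely run $k$ uses $O(k^42^{6k})$ probes for all large $k$. For small $\varepsilon$, the first $k$ with $\varepsilon_k\le\varepsilon$ satisfies $2^k\le2\log_2(1/\varepsilon)$. Summing the costs up to this $k$ gives the bound. Fubini's theorem and a countable covering by unit cubes complete the proof. □

**Remark 4.7.** A random right-hand side gives no such improvement without separability. Let $f$ have a Lipschitz gradient on $[0,1]^2$, and minimize $f(x_1,x_2)$ subject to $x_1+x_2+x_3=b$ and $0\le x_3\le5$. For every $b\in[3,4]$ the bounds on $x_3$ are inactive, so the task is to find a stationary point of $f$ on the square. This requires $\Omega(\varepsilon^{-1/2})$ queries for deterministic methods [18], and the same number up to logarithmic factors for randomized methods [3], even when gradients are supplied.

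## 5 Conclusions

We have given a derivative-free trust region algorithm for nonconvex separable problems in which the blocks share one resource under a single equation or submodular constraints. For a random right-hand side of bounded density, it finds an $\varepsilon$-KKT point with a number of probes that is, with high probability, polynomial in the number of blocks and in $\log(1/\varepsilon)$. No bound on the number of local minima or inflection points is needed. For scalar blocks only function values are used, while larger blocks also require global solutions of their own subproblems. The output satisfies first-order conditions and need not be a local or global minimizer.

Two questions remain open. The first is whether a polylogarithmic evaluation bound holds for every right-hand side. It does not follow by perturbing $b$ by an amount of order $\varepsilon$, since $\phi$ would then be of order $1/\varepsilon$. The second is whether Theorem 4.4 extends to general linear constraints on the shares. We have not tried to optimize the exponents, and we have not studied the numerical behavior of the method.
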